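# The Upload Cost of Sparse Personalized Federated Learning Is the Product of Its Two Sparsity Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sFedHP objective for personalized federated learning (FL) places one sparsity penalty on the global model and another on the personalized models. We ask what a sparse solution is worth when the supports are unknown and every bit uploaded during training is counted. Suppose that the losses are strongly convex, the optimal global model has $s$ nonzero entries, and each optimal personalized model has $t$. We give a deterministic protocol in which each client uploads $\tilde O(st)$ bits. The dimension, the number of clients, the condition number and the accuracy enter only through logarithms. We also prove a matching deterministic lower bound in high dimension, for any number of clients. Thus the two kinds of sparsity together make the cost nearly independent of the size of the system, and neither does so alone.

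## I. Introduction

Federated learning trains models on data that stay with the clients, and the uplink is often its bottleneck. Liu, Wang, Shao and Li [1] proposed sFedHP, which ties personalized models to a global model through Moreau envelopes and penalizes both with a smoothed $\ell_1$-norm. Their experiments show that sparse models shorten the messages.

However, a sparse solution need not be cheap to find. The clients do not know the final supports, and the iterates of a gradient method may be dense. The number of iterations also grows with the condition number. We therefore ask: *if only the optimum is known to be sparse, how many bits must be uploaded, and which of the two sparsity levels matters?*

### A. Main Contributions

(1) We give a protocol, sFedCut, that uploads $\tilde O(st)$ bits per client. It needs no smoothness, incoherence, strict complementarity or similarity between clients.

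(2) We prove that deterministic protocols for $m$ clients need $\tilde\Omega(mst)$ bits in total. This covers the whole possible range $s\le mt$, provided $s$ and $t$ are at least polylogarithmic and the dimension is large. In particular, sparse personalized models alone cost $\tilde\Theta(mt^2)$ bits *per client*.

(3) We prove that randomized protocols need $\tilde\Omega(\min\{s,t\}^2)$ bits in total. Hence randomness cannot turn the product into a sum.

These results concern communication only. The protocol uses exhaustive local search and is not computationally efficient.

### B. Organization and Main Notation

Section II reviews earlier work, and Section III gives the problem and the algorithm. Section IV states the theorems and lemmas, which are proved in the Appendix. Section V draws consequences, and Section VI concludes. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean norm.

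| Definition | Notation |
|---|---|
| Number of clients, dimension | $m$, $d$ |
| Global model, personalized model of client $k$ | $w$, $\theta_k$ |
| Their sparsity levels at the optimum | $s$, $t$ |
| Penalty weights, smoothing parameter | $\gamma_1,\gamma_2$, $\rho$ |
| Coupling strength, strong convexity | $\lambda$, $\mu$ |
| Average of vectors over the clients | $\bar\theta$, $\bar\omega$, etc. |

## II. Related Work

Personalization by Moreau envelopes is due to Dinh, Tran and Nguyen [2]. Hanzely et al. [3] determined its round complexity for first-order and proximal methods. For nonsmooth losses this gives $\tilde O(\sqrt{\lambda/\mu})$ rounds of $d$ numbers each.

The bit complexity of convex optimization goes back to Tsitsiklis and Luo [4]. Cutting planes give $\tilde O(d^2)$ bits per client [5]. The closest earlier result is by Ghadiri et al. [6], in the same communication model as ours. They obtain $\tilde O(\sum_kd_k^2)$ bits in total when loss $k$ depends on only $d_k$ coordinates. Here every loss may depend on every coordinate.

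Earlier methods that exploit sparse solutions give other kinds of guarantee. Their cost is polynomial in the inverse accuracy [7], [8], or they need statistical assumptions [9], or they wait for a nondegenerate support to be identified [10]. Braverman et al. [11] showed that sparsity of a shared parameter does not remove the dimension from the cost of estimating it. We know of no earlier analysis in terms of both sparsity levels.

Our proofs use several known ideas. Bounding communication by a product of certificate lengths is due to Aho, Ullman and Yannakakis [12]. The protocol combines level methods [13], the locally greedy analysis of Fisher, Nemhauser and Wolsey [14], and Maurey's sampling argument [15]. The lower bounds use cheat sheets [16], [17], the thickness method of Raz and McKenzie [18] as adapted to equality by Loff and Mukhopadhyay [19], and correlated sampling [20].

## III. Sparse Federated Learning with Greedy Cuts (sFedCut)

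### A. sFedCut: Problem Formulation

The objective of [1] is
$$F(w)=\frac1m\sum_{k=1}^m\min_{\varphi,\theta}\Big\{\ell_k(\theta)+\gamma_1\phi_\rho(\theta)+\frac{\lambda_1}2\|\theta-\varphi\|^2+\frac{\lambda_2}2\|\varphi-w\|^2\Big\}+\gamma_2\phi_\rho(w),$$
where $\phi_\rho(x)=\rho\sum_j\ln\cosh(x_j/\rho)$. We also allow $\phi_0=\|\cdot\|_1$.

Minimizing over the edge model $\varphi$ leaves a single coupling of strength $\lambda=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$. Put $f_k=\ell_k+\gamma_1\phi_\rho$ and $\psi=\gamma_2\phi_\rho$. For functions $q=(q_1,\dots,q_m)$ and a point $z=(w,\theta_1,\dots,\theta_m)$, define
$$J_q(z)=\frac1m\sum_k\Big[q_k(\theta_k)+\frac\lambda2\|\theta_k-w\|^2\Big]+\psi(w),$$
$$\|z\|_*^2=\frac1m\sum_k\big[\lambda\|\theta_k-w\|^2+\mu\|\theta_k\|^2\big].$$
Let $z^*$ minimize $J_f$, with value $F^*=\min F$. It is characterized by
$$\lambda(w^*-\theta_k^*)\in\partial f_k(\theta_k^*)\ \text{ for all }k,\qquad \lambda(\bar\theta^*-w^*)\in\partial\psi(w^*).\tag{1}$$

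**Assumption 1** (Strong convexity). Each $\ell_k:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex, with $0<\mu\le\lambda$. The vectors $w^*$ and $\theta_k^*$ lie in the ball $\mathbb B$ of radius $R$ about the origin.

**Assumption 2** (Sparse optimum). The vector $w^*$ is within distance $\tau$ of an $s$-sparse vector, and each $\theta_k^*$ is within distance $\tau$ of a $t$-sparse vector, where $s,t\ge1$.

When $\rho=\tau=0$, (1) says that $w^*$ is a soft threshold of $\bar\theta^*$. We may then assume $s\le mt$.

We use the blackboard model of [6]. Only client $k$ knows $\ell_k$, and all numerical parameters are public. Edge servers relay messages, every upload is broadcast, and only uploaded bits are counted. Given $0<\varepsilon\le R$, the cloud must output a vector within $\varepsilon$ of $w^*$. Each client then obtains $\theta_k^*$ within $\varepsilon$ by one proximal step.

### B. sFedCut: Algorithm

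The clients upload lower bounds on their losses. These bounds gradually rule out candidates for the global model. Set
$$\Lambda=\lambda R+\gamma_2\sqrt d,\qquad \eta=\frac{\mu\varepsilon^2}{1296},\qquad \tau_0=\frac{\eta}{48\Lambda},\qquad L=\log\frac{2md\Lambda R}{\mu\varepsilon^2}.$$
Each client shifts its loss by a constant so that $\min_\theta\{f_k(\theta)+\frac\lambda2\|\theta\|^2\}=0$. Let $\mathcal S,\mathcal T\subset\mathbb B$ be $\tau_0$-nets of the $s$-sparse and $t$-sparse vectors of $\mathbb B$. By the volume bound we may take $\log|\mathcal S|=O(sL)$ and $\log|\mathcal T|=O(tL)$.

*Cuts.* A cut is a function
$$a(\theta)=b+\lambda\langle v-\vartheta,\theta-\vartheta\rangle+\frac\mu2\|\theta-\vartheta\|^2,\tag{2}$$
where $v\in\mathcal S$, $\vartheta\in\mathcal T$, and $b\in[-\lambda R^2,\lambda R^2]$ is a multiple of $\eta/3$. It takes $O((s+t)L)$ bits. It is *valid* for client $k$ if $a\le f_k$ on $\mathbb B$.

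*Candidates.* Let $z$ be the current public estimate of $z^*$. If $s\le t$, put $\mathcal W=\mathcal S$. Otherwise put
$$\mathcal W=\Big\{\Pi\Big(\bar\theta+\frac1{648}\sum_{i=1}^{648}(\vartheta_i-\theta_{k_i})\Big):\ \vartheta_i\in\mathcal T,\ k_i\in[m]\Big\},$$
where $\Pi(y)=\arg\min_{w\in\mathbb B}\{\psi(w)+\frac\lambda2\|w-y\|^2\}$. In both cases $\log|\mathcal W|=O(\min\{s,t\}L)$.

*Passes.* The cloud keeps a level $V$ and convex functions $q_k\le f_k$ on $\mathbb B$. For fixed $w$, let $z_q(w)$ minimize $J_q$ over $\theta_1,\dots,\theta_m\in\mathbb B$, and let $Q_q(w)$ be the minimum value. The *deficit* is
$$\Phi(q)=\sum_{w\in\mathcal W}(V-Q_q(w))_+.$$
In a pass, the clients speak once each, in order. Client $k$ uploads the valid cut $a$ for which replacing $q_k$ by $q_k\vee a=\max\{q_k,a\}$ decreases the current deficit most.

**Algorithm 1: sFedCut.** Start with $z=0$, $h=\lambda R^2$, $V=-2h$ and $q_k\equiv-\lambda R^2$. While $h\ge\eta$, run the following *stage*.

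1. Form $\mathcal W$ from $z$.
2. While $\Phi(q)\le h$, set $V\leftarrow V+h$.
3. Run a pass, obtaining $q'$. If $\Phi(q')\le\frac23\Phi(q)$, set $q\leftarrow q'$ and return to step 2. Otherwise the pass has *stalled*.
4. Give each $w\in\mathcal W$ the weight $(V-Q_{q'}(w))_+$. Choose $w_0\in\mathcal W$ such that the candidates with $\|z_q(w)-z_q(w_0)\|_*\le12\sqrt h$ carry more than half of the weight.
5. Set $z\leftarrow z_q(w_0)$, then $V\leftarrow V-5h$, then $h\leftarrow h/2$.

Output the $w$-component of $z$.

## IV. Communication Analysis

### A. Communication Theorems

**Theorem 1** (Upper bound). *Let Assumptions 1 and 2 hold with $\tau\le\tau_0$. Then sFedCut outputs a vector within $\varepsilon$ of $w^*$, and every client uploads $O(stL^3)$ bits.*

For the lower bounds, let $Z=C_0\log(mt)$, where $C_0$ is a sufficiently large absolute constant. Assume
$$m\ge2,\qquad s\le mt,\qquad \min\{s,t\}\ge Z^8,\qquad d\ge(mt)^4.\tag{3}$$

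**Theorem 2** (Deterministic lower bound). *Under (3), there are public parameters with $\rho=\tau=0$, $\gamma_1,\gamma_2>0$ and $L=O(\log d)$ for which the following holds. Every deterministic protocol that is correct under Assumptions 1 and 2 uploads $\Omega(mst/Z^{12})$ bits in total on some instance satisfying them.*

**Theorem 3** (Randomized lower bound). *The same statement holds for public-coin protocols with success probability $2/3$, with the bound $\Omega(\min\{s,t\}^2/Z^6)$.*

### B. Some Important Lemmas

The first three lemmas assume the hypotheses of Theorem 1.

**Lemma 1** (Short certificate). *There are valid cuts $a^\circ=(a_1^\circ,\dots,a_m^\circ)$ such that $J_{a^\circ}(z)\ge F^*-\eta+\frac12\|z-z^*\|_*^2$ on $\mathbb B^{m+1}$. Also $-\lambda R^2/2\le F^*\le0$.*

**Lemma 2** (Few candidates suffice). *If $h\ge\eta$ and $\|z-z^*\|_*^2\le648h$, then some $w'\in\mathcal W$ satisfies $J_f(w',\theta_1^*,\dots,\theta_m^*)\le F^*+2h$.*

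**Lemma 3** (Stalled pass). *After a stalled pass, the candidates with $Q_{q\vee a^\circ}(w)<V$ carry more than half of the weight in step 4.*

No client knows its cut $a_k^\circ$. Lemma 3 says that greedy choices compete with these cuts, with no loss depending on $m$.

The lower bounds use a discrete problem. There are *blocks* $(i,j)\in[c]\times[K]$, each with the same finite set of *cells*. Every cell has a *code* in $\{0,1\}^{d_1}$ with at most $s_1$ ones. The input of client $k$ determines which cells it *accepts* in each block, and includes a table $T_k:\{0,1\}^c\to\{0,1\}^r$.

A *claim* is a triple $(e,\alpha,\beta)\in\{0,1\}^c\times\{0,1\}^r\times\{0,1\}^r$. Through a fixed surjection, the string $\alpha\oplus\beta$ names one cell in every block and one index $j_i\in[K]$ for every $i$. A client accepts the claim if it accepts the named cells in all blocks with $e_i=1$. Client 1 also requires $\alpha=T_1(e)$, and client 2 requires $\beta=T_2(e)$.

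From its input and the claim, client $k$ computes vectors $\omega_{k,i}\in[-m^2,m^2]^{d_1}$ by a fixed rule, with $\omega_{k,i}=0$ when $e_i=1$. The claim is *verified* if all clients accept it and, whenever $e_i=0$,
$$\langle\omega_{k,i}-\bar\omega_i,\ \mathrm{code}\rangle\le-1\quad\text{for all $k$ and all cells that $k$ accepts in block }(i,j_i).\tag{4}$$

**Lemma 4** (From claims to losses). *Let $d\ge c+2r+cKd_1$. There are public parameters with $\rho=0$, $\gamma_1,\gamma_2>0$ and $L=O(\log(md))$, and losses $\ell_k$ depending only on the input of client $k$, with the following property. If a claim is verified, then Assumption 1 holds, and the claim is obtained by rounding the first $c+2r$ entries of any vector within $\varepsilon$ of $w^*$. Moreover, with $s_0=c+2r+cKs_1$,*
$$\|w^*\|_0\le s_0+\sum_i\|\bar\omega_i\|_0,\qquad\|\theta_k^*\|_0\le s_0+\sum_i\|\omega_{k,i}\|_0.$$

The last lemma is needed when $s>t$. It lets many clients share one long certificate, stored in $w^*$. The *deficiency* of a nonempty subset of a finite set is the logarithm of the inverse of its density.

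**Lemma 5** (Shared columns). *Let $n,g$ be powers of two, $N=ng$ and $\nu=\lceil8\ln(2N)\rceil$. For a string $Y\in\mathcal O^N$ over a finite alphabet, call $(p\bmod g,\,Y_p)$ its column at position $p$. Suppose that $n(1+\log g)$ sets $\mathcal Y_\pi\subseteq\mathcal O^N$ have total deficiency at most $N$. Then there are strings $Y^\pi\in\mathcal Y_\pi$, a partition of $[N]$ into dyadic or empty intervals $I_\pi$, and subsets $O_\pi\subseteq I_\pi$ such that:*

*(a) every column of a string $Y^\pi$ on $I_\pi$ is a column of some $Y^{\pi'}$ on $O_{\pi'}$;*

*(b) $|O_\pi|\le\Gamma:=\lceil16g\nu/n\rceil$ and $\sum_\pi|O_\pi|\le8g\nu(1+\log g)$.*

## V. Effect of the Hyperparameters

**Effect of global sparsity.** A sparse global model alone does not remove the dimension. Take $m=2$, polylogarithmic $s$, and $t=\lfloor d^{1/4}/2\rfloor$. Theorem 2 then gives a cost polynomial in $d$.

**Effect of personalized sparsity.** Sparse personalized models remove the dimension, since one may take $s=mt$. By Theorems 1 and 2, the deterministic cost is then $\tilde\Theta(mt^2)$ per client. Global sparsity is what removes this growth with the number of clients. This gives each of the two penalties in [1] a separate role.

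**Effect of $\rho$.** The log-cosh penalty does not generally produce exact zeros, which is why Assumption 2 has a tolerance. Alternatively, it suffices that the solution for $\rho=0$ be sparse. Indeed, $0\le\phi_0-\phi_\rho\le\rho d\ln2$, and $F$ is $\mu/2$-strongly convex. The minimizers for $\rho$ and for $0$ therefore have squared distance at most $2(\gamma_1+\gamma_2)\rho d\ln2/\mu$. Running sFedCut with $\rho=0$ solves the smoothed problem up to this additional error.

## VI. Conclusion

In high dimension, the deterministic upload cost of the sFedHP objective is $\tilde\Theta(st)$ bits per client. Three questions remain open: whether polynomial local computation can attain this cost, whether the downlink can be made equally short, and what the exact randomized cost is. Theorem 3 settles the last one, up to logarithms, only for bounded $m$ and comparable $s$ and $t$.

## Appendix: Proof of the Results

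### Proof of Lemma 1

The normalization gives $f_k\ge-\lambda R^2/2$ on $\mathbb B$ and $F(0)=0$. This proves the bounds on $F^*$. With $u=\lambda(w^*-\theta_k^*)\in\partial f_k(\theta_k^*)$, it also gives
$$0\ge f_k(\theta_k^*)+\min_\theta\Big\{\langle u,\theta-\theta_k^*\rangle+\frac\lambda2\|\theta\|^2\Big\}=f_k(\theta_k^*)-\frac\lambda2\big(\|w^*\|^2-\|\theta_k^*\|^2\big).$$
Hence $|f_k(\theta_k^*)|\le\lambda R^2/2$.

Let $a_k^*$ be the function (2) with $(b,v,\vartheta)=(f_k(\theta_k^*),w^*,\theta_k^*)$. Strong convexity gives $a_k^*\le f_k$. Expanding the squares and using (1),
$$J_{a^*}(z)=F^*+\tfrac12\|z-z^*\|_*^2+\psi(w)-\psi(w^*)-\lambda\langle\bar\theta^*-w^*,w-w^*\rangle\ge F^*+\tfrac12\|z-z^*\|_*^2.$$

The best sparse approximation of a vector in $\mathbb B$ lies in $\mathbb B$. So there are $v\in\mathcal S$ and $\vartheta\in\mathcal T$ within $2\tau_0$ of $w^*$ and $\theta_k^*$. Substituting them changes $a_k^*$ on $\mathbb B$ by at most $12\lambda R\tau_0+4\mu R\tau_0\le\eta/3$. Let $b$ be the largest multiple of $\eta/3$ not exceeding $f_k(\theta_k^*)-\eta/3$. The resulting cut satisfies $a_k^*-\eta\le a_k^\circ\le a_k^*$ on $\mathbb B$. ∎

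### Proof of Lemma 2

Put $H(x)=\psi(x)+\frac\lambda2\|x-\bar\theta^*\|^2$. Then $J_f(w',\theta_1^*,\dots,\theta_m^*)-F^*=H(w')-H(w^*)$.

If $s\le t$, take $w'\in\mathcal S$ within $2\tau_0$ of $w^*$. Since $H$ is $2\Lambda$-Lipschitz on $\mathbb B$, the difference is at most $\eta$.

If $s>t$, put $\delta_k=\theta_k^*-\theta_k$. Then
$$\frac1m\sum_k\|\delta_k-\bar\delta\|^2\le\frac1m\sum_k\|\delta_k-(w^*-w)\|^2\le\frac{648h}\lambda.$$
By independent sampling, some average of 648 of the $\delta_k$ is within $\sqrt{h/\lambda}$ of $\bar\delta$. Round the corresponding $\theta_k^*$ to $\mathcal T$. This gives $w'=\Pi(y)\in\mathcal W$ with $\|y-\bar\theta^*\|\le\sqrt{h/\lambda}+2\tau_0$. Strong convexity of the problem defining $\Pi(y)$ yields
$$H(w')-H(w^*)\le\lambda\langle y-\bar\theta^*,w'-w^*\rangle-\frac\lambda2\|w'-w^*\|^2\le\frac\lambda2\|y-\bar\theta^*\|^2\le h+4\lambda\tau_0^2\le2h.$$
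∎

### Proof of Lemma 3

Write $D(w)=(V-Q_{q'}(w))_+$. Let $x_k(w)\ge0$ be the increase of $Q_q(w)$ when only $q_k$ is replaced by $q_k\vee a_k^\circ$. Since $Q_q-\psi$ is a sum over clients, $x_k$ does not depend on the other clients' functions, and $\sum_kx_k=Q_{q\vee a^\circ}-Q_q$.

When client $k$ speaks, its function is still $q_k$, and the deficit at each $w$ is at least $D(w)$. It could upload $a_k^\circ$, so its choice decreases $\Phi$ by at least $\sum_w\min\{D(w),x_k(w)\}$. Summing over $k$,
$$\Phi(q)-\Phi(q')\ge\sum_w\min\{D(w),\ Q_{q\vee a^\circ}(w)-Q_q(w)\}.$$
If $Q_{q\vee a^\circ}(w)\ge V$, the term for $w$ equals $D(w)$. For a stalled pass, the left side is less than $\Phi(q')/2=\frac12\sum_wD(w)$. ∎

### Proof of Lemma 4

Represent a claim by a vector $x\in\{0,1\}^d$. It lists $e,\alpha,\beta$, then $e_i$ times the code of the named cell for each block $(i,j)$, and then zeros. Put $M=2(mr+1)$, $U=Mm^2$ and $v(x)=-\frac M2\sum_ie_i$.

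Define an offset $o_k(x)\in[-U,U]^d$ as follows. It equals $M\omega_{k,i}$ on the coordinates of block $(i,j_i)$. For $k=1$ it equals $m(\mathbf1-2\alpha)$ on the coordinates of $\alpha$, and for $k=2$ it equals $m(\mathbf1-2\beta)$ on those of $\beta$. It is zero elsewhere.

*Step 1: a margin.* Let $x$ be verified, and put $u_k=o_k(x)-\bar o(x)$. We show that every other claim $x'$ accepted by client $k$ satisfies
$$v(x')-v(x)-\langle u_k,x'-x\rangle\ge1.\tag{5}$$
With $d_H$ the Hamming distance, the coordinates of $\alpha$ and $\beta$ contribute
$$S=(m\mathbb 1_{k=1}-1)\,d_H(\alpha,\alpha')+(m\mathbb 1_{k=2}-1)\,d_H(\beta,\beta')\le mr$$
to the inner product. By (4), the blocks contribute at most $-M\,|\{i:e_i=0,\ e'_i=1\}|$. So the left side of (5) is at least $\frac M2d_H(e,e')-S$.

This is at least 1 if $e\ne e'$. If $e=e'$, acceptance forces $\alpha=\alpha'$ when $k=1$ and $\beta=\beta'$ when $k=2$. Hence $-S=d_H(\alpha,\alpha')+d_H(\beta,\beta')\ge1$ for every $k$.

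*Step 2: the losses.* Take $\lambda=48dU^2$, $\mu=\gamma_1=\gamma_2=1/(16d)$, $R=2\sqrt d$ and $\varepsilon=1/3$. Fix $k$ and write $\theta_x=x-o_k(x)/\lambda$. Call $(x,u)$ *admissible* if $k$ accepts $x$, $u\in[-3U,3U]^d$, and $v(x')-v(x)-\langle u,x'-x\rangle\ge\frac12$ for all other accepted $x'$. Define
$$\ell_k(\theta)=\max_{(x,u)\text{ admissible}}\Big\{v(x)+\langle u-\gamma_1\operatorname{sign}\theta_x,\ \theta-\theta_x\rangle+\frac\mu2\|\theta-\theta_x\|^2\Big\},$$
or $\ell_k=\frac\mu2\|\cdot\|^2$ if nothing is admissible. This function is $\mu$-strongly convex and depends only on the input of client $k$.

Let $x'$ be accepted. At $\theta_{x'}$, every piece belonging to $x'$ equals $v(x')$. Since $\|\theta_{x'}-\theta_x\|_\infty\le2$, every other piece is at most
$$v(x')-\tfrac12+6dU^2/\lambda+2\gamma_1d+2\mu d<v(x').$$
Thus $u\in\partial f_k(\theta_{x'})$ whenever $(x',u)$ is admissible.

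*Step 3: the optimum.* For the verified $x$, put $\theta_k=x-o_k(x)/\lambda$, and let $w$ be the soft threshold of $\bar\theta$ at $\gamma_2/\lambda$. Each entry of $\lambda(w-\theta_k)$ differs from that of $u_k$ by at most $\gamma_2$. By (5), the pair $(x,\lambda(w-\theta_k))$ is admissible. Hence (1) holds and this point is $z^*$. The sparsity bounds follow from the definition of $o_k$. Finally, $\|w-x\|_\infty\le1/24$, so rounding recovers $x$. ∎

### Proof of Lemma 5

We work in rounds $0,\dots,\log g$, each using $n$ fresh indices $\pi$. At the start of round $l$, the uncovered positions form at most $n$ dyadic intervals of length $g2^{-l}$.

*Assigning intervals.* For $Y$ uniform on $\mathcal Y_\pi$, put $D_\pi(p)=\ln|\mathcal O|-\mathrm H(Y_p\mid Y_{<p})$, with entropy in nats. These numbers are nonnegative, and their total is at most $N$ by the chain rule. Assign the intervals to distinct fresh indices by a cyclic shift. Averaging over the $n$ shifts gives an assignment with $\sum_\pi\sum_{p\in I_\pi}D_\pi(p)\le g$.

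*Choosing strings.* For each residue modulo $g$, draw a common list of $\nu$ independent uniform symbols. Generate each $Y^\pi$ one position at a time, using private randomness outside $I_\pi$.

At $p\in I_\pi$, let $\mathbb P$ be the required conditional law, and let $S=\{\sigma:\mathbb P(\sigma)\le4/|\mathcal O|\}$. With probability $\mathbb P(S^c)$, draw privately from $\mathbb P(\cdot\mid S^c)$. Otherwise scan the list for $p\bmod g$, accepting a symbol $\sigma\in S$ with probability $|\mathcal O|\mathbb P(\sigma)/4$, and take the first accepted symbol. If there is none, draw privately from $\mathbb P(\cdot\mid S)$. Each string uses each list at most once, so $Y^\pi$ is uniform on $\mathcal Y_\pi$.

Each trial succeeds with probability $\mathbb P(S)/4$. Considering separately the case $\mathbb P(S)<1/2$, the symbol is outside the list with probability at most $2\mathbb P(S^c)+(7/8)^\nu$. The function $x\ln x-x+1$ is nonnegative, and is at least $x/3$ for $x\ge4$. So $\mathbb P(S^c)$ is at most three times the relative entropy of $\mathbb P$ from the uniform law, whose mean is $D_\pi(p)$.

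The expected number of distinct columns on the assigned intervals is therefore at most $g\nu+6g+1\le8g\nu$. Fix an outcome that meets this bound.

*Distributing columns.* Suppose that some set of these columns is used by only $j$ indices and has more than $\Gamma j$ members. Discard those indices, which removes these columns, and repeat. Fewer than $8g\nu/\Gamma\le n/2$ indices are discarded.

By Hall's theorem, each remaining column can be given to a remaining index that uses it, with at most $\Gamma$ columns per index. The corresponding positions form $O_\pi$. Discarded and unassigned indices get $I_\pi=O_\pi=\emptyset$, and the discarded intervals are halved for the next round. In the last round the intervals have length one, so nothing is discarded. ∎

### Proof of Theorem 1

We show that, at the start and after every stage,
$$\|z-z^*\|_*^2\le648h,\qquad F^*-12h\le V\le F^*-h.\tag{6}$$
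Initially this follows from Lemma 1 and $\|z^*\|_*^2\le5\lambda R^2$.

Consider a stage. Once step 2 has raised the level to $V$, we have $Q_q\ge V-2h$ on $\mathcal W$, and passes only increase $Q_q$. By Lemma 2, some candidate has $Q_q\le F^*+2h$. Thus $V\le F^*+4h$ throughout, and the stage uses at most 17 levels. Since $\Phi\le5\lambda R^2|\mathcal W|$, each level uses $O(\min\{s,t\}L)$ passes. In particular, some pass stalls.

At the stall, call $w$ *good* if $Q_{q\vee a^\circ}(w)<V$. Good candidates exist by Lemma 3. For a good $w$, put $\tilde z=z_{q\vee a^\circ}(w)$. Lemma 1 gives
$$F^*-\eta+\tfrac12\|\tilde z-z^*\|_*^2<V\le F^*+4h.$$
Hence $\|\tilde z-z^*\|_*^2\le10h$ and $V>F^*-h$. The latter shows that the level was raised in this stage, so $Q_q(w)\ge V-2h$. Strong convexity in the variables $\theta_k$, together with $\mu\le\lambda$, now gives
$$\tfrac14\|\tilde z-z_q(w)\|_*^2\le J_q(\tilde z)-Q_q(w)\le2h.$$
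Therefore $\|z_q(w)-z^*\|_*\le(\sqrt{10}+\sqrt8)\sqrt h\le6\sqrt h$.

By Lemma 3, any good candidate can serve as $w_0$ in step 4. For any permitted $w_0$, the majority set in that step contains a good candidate. Thus $\|z_q(w_0)-z^*\|_*\le18\sqrt h$, and step 5 restores (6).

At termination $h<\eta$, so $\frac\mu2\|w-w^*\|^2\le\|z-z^*\|_*^2\le648\eta=\frac\mu2\varepsilon^2$. There are $O(L)$ stages of $O(\min\{s,t\}L)$ passes, and each pass costs a client $O((s+t)L)$ bits. ∎

### Proof of Theorem 2

*Step 1: the instance.* We distinguish case I, $s\le t$, from case II, $s>t$. In case II we may assume $m\ge Z$. Otherwise $s<Zt$, and we apply case I with $s$ replaced by $t$, losing a factor $Z$.

Let $g$ be the largest power of two not exceeding $\max\{s,t\}/Z^3$. Put $K=\lfloor\min\{s,t\}/Z^7\rfloor$ and $c=\lceil4\log(mt)\rceil+3$. We use $P=n$ pairs of clients in case I, and $P=1+n(1+\log g)$ pairs in case II. Here $n$ is the largest power of two for which $2P\le m$. Thus $n\ge m/4$ in case I and $n\ge m/Z$ in case II. Set
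$$N=ng,\quad A=8mN,\quad \Delta=\Big\lfloor\frac N{12c}\Big\rfloor,\quad \delta=P\log(4cK),\quad C=\Delta\Big\lfloor\frac K5\Big\rfloor.$$
The quantities $c$, $\log A$ and $\log(4cK)$ are $O(Z/C_0)$, and $g\ge KZ^4/2$. Hence
$$(cK+2)\delta\le\Delta.\tag{7}$$
Also $C=\Omega(nst/Z^{11})$ and $C\le(mt)^2$. It suffices to defeat every protocol that uses at most $C$ bits.

A cell is a pair $(p,\sigma)\in[N]\times[A]$, and its column is $(p\bmod g,\sigma)$. Codes have one coordinate for each column and one for each dyadic interval of $[N]$. The code of a cell has ones at its column and at the intervals containing $p$.

Pair $\pi$ consists of a *left* client $2\pi-1$ and a *right* client $2\pi$. Each holds a table and, for every block, a string $X\in\Sigma=[A]^N$. A left client accepts exactly the cells $(p,X_p)$. A right client accepts exactly the cells whose column is not a column of its string. Unpaired clients have fixed inputs and accept every cell.

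The vectors $\omega_{k,i}$ are specified in Step 5, and the losses come from Lemma 4. Extend the protocol arbitrarily to inputs that violate the assumptions, stopping it after $C$ bits.

*Step 2: the adversary's state.* The adversary keeps a transcript, a set $\mathcal J$ of *free* blocks, one chosen cell in every other block, and nonempty sets $\mathcal X_\pi\subseteq\Sigma^{\mathcal J}$. Initially all blocks are free and the sets are full.

For every $\xi\in\mathcal X_\pi$, each client of pair $\pi$ has a designated extension of $\xi$ to all blocks that accepts the chosen cells. With this extension, at least a fraction $2^{-l}$ of the client's tables are consistent with the transcript, where $l$ is its length.

When a paired client speaks, label each $\xi$ by the bit that at least half of its consistent tables send. Keep the larger class of $\xi$ and append its label. This preserves the invariant and at most halves one set. Bits of unpaired clients are already determined.

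A *fibre* in direction $B\in\mathcal J$ is a class of elements of $\mathcal X_\pi$ that agree outside block $B$. Define
$$\mathrm{av}_B=\sum_\pi\log\frac{|\Sigma|}{\text{average fibre size}},\qquad \mathrm{mx}_B=\sum_\pi\log\frac{|\Sigma|}{\text{smallest fibre size}}\ \ge\ \mathrm{av}_B.$$
Discarding at most half of one set raises $\mathrm{av}_B$ by at most 1. Projecting away another block does not decrease any smallest fibre size in direction $B$.

To *prune* a set [18], repeatedly delete any fibre smaller than $1/(2cK)$ times the initial average size in its direction. This removes at most half of the set. After all sets are pruned, $\mathrm{mx}_B$ is at most the former $\mathrm{av}_B$ plus $P\log(2cK)$. Consequently, discarding at most half of every set and then pruning raises each $\mathrm{mx}_B$ by at most $\delta$. It also raises the total deficiency by at most $\delta$.

A free block $B$ with $\mathrm{mx}_B\le3\Delta$ can be *retired* as follows. Choose a uniformly random cell, and view a fibre as a subset $G\subseteq\Sigma$. If a fraction $y_p$ of the symbols never occurs in $G$ at position $p$, then $|G|\le|\Sigma|\exp(-\sum_py_p)$. So the probability that no member of $G$ lets the left client accept the cell is at most the deficiency of $G$ divided by $N$. A fixed member of $G$ makes the right client reject it with probability at most $N/A$.

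Since $2(3\Delta/N+PN/A)<1$, Markov's inequality and a union bound give a cell that works for both clients in at least half of the fibres of every pair. Choose this cell, keep these fibres, project away $B$, and prune. Each client inherits its extension and tables from a suitable member of the fibre. Every remaining $\mathrm{mx}_{B'}$ rises by at most $\delta$, and the total deficiency falls by at least $\mathrm{av}_B-\delta$.

*Step 3: running the protocol.* An *epoch* starts with all $\mathrm{av}_B\le\Delta$. It processes the next $\Delta$ bits, or all remaining bits if there are fewer, and prunes. Then all $\mathrm{mx}_B\le2\Delta+\delta$. It next retires blocks with $\mathrm{av}_B>\Delta$, one at a time, until there are none.

By (7), the bound $\mathrm{mx}_B\le3\Delta$ survives $cK$ retirements and one further halving and pruning. So it holds throughout this step and the next.

The bits and the pruning of an epoch add at most $2\Delta$ to the total deficiency, and each retirement subtracts at least $\Delta/2$. Deficiency is nonnegative, and there are at most $K/5$ epochs. Thus fewer than $K$ blocks have been retired when the protocol stops. Let $\hat e$ be the first $c$ entries of its rounded output.

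*Step 4: choosing another answer.* Call $e\in\{0,1\}^c$ *spoiled* for a client and a given $\xi$ if, over its consistent tables, $T_k(e)$ takes at most a fraction $1-1/m$ of all values. These tables have density at least $2^{-C}$, so at most $mC$ strings $e$ are spoiled.

Choose $e$ at random. The probability that, in some pair, it is spoiled for one of the clients for more than half of the $\xi$ is at most $4PmC2^{-c}\le1/4$. Fix $e\ne\hat e$ for which this does not happen. Discard the affected $\xi$, prune, and retire all free blocks $(i,j)$ with $e_i=1$. Since tables are inherited, $e$ remains unspoiled.

For each $i$ with $e_i=0$, choose a free block $(i,j_i)$. Let $\mathcal Y_\pi$ be the projection of $\mathcal X_\pi$ onto these $c'\le c$ blocks. Its size is at least the product of the smallest fibre sizes in these directions. So the sets $\mathcal Y_\pi\subseteq([A]^{c'})^N$ have total deficiency at most $3c\Delta\le N$.

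*Step 5: establishing (4).* Let $\mathbf e_I$ be the unit vector of the dyadic interval $I$. Define $\chi_\emptyset=0$, $\chi_{[N]}=\mathbf e_{[N]}$ and
$$\chi_I=\tfrac12\big(\chi_{\mathrm{parent}(I)}+\mathbf e_I-\mathbf e_{\mathrm{sibling}(I)}\big).$$
By induction, $\chi_I$ has at most $1+2\log N$ nonzero entries, and its inner product with the code of $(p,\sigma)$ is $\mathbb 1_{p\in I}$. Over any dyadic partition of $[N]$, these vectors sum to $\mathbf e_{[N]}$.

For a set $I$ of positions, let $E_k(I)$ be the indicator vector of the columns on $I$ of the string of client $k$ in block $(i,j_i)$. This block is free, so the two clients of a pair will hold the same string there. Vectors $\omega_{k,i}$ not specified below are zero.

In case I, choose any $\xi_\pi\in\mathcal X_\pi$, and let $I_\pi$ be the $\pi$-th interval of length $g$. The clients of pair $\pi$ use
$$\omega_{k,i}=m\big(\chi_{I_\pi}-E_k(I_\pi)\big)\ \text{ (left)},\qquad\omega_{k,i}=mE_k(I_\pi)\ \text{ (right)}.$$
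Each vector has a nonpositive inner product with every code that its client accepts. Also $\bar\omega_i=\mathbf e_{[N]}$. So (4) holds.

In case II, apply Lemma 5 to the pairs $\pi\ge2$. Choose $\xi_\pi\in\mathcal X_\pi$ projecting to $Y^\pi$, and choose $\xi_1$ arbitrarily. A client $k$ of such a pair decodes $T_k(e)\oplus\alpha$ as an interval and a set of at most $\Gamma$ positions. Step 6 ensures that these are $I_\pi$ and $O_\pi$. The clients use
$$\omega_{k,i}=m\chi_{I_\pi}\ \text{ (left)},\qquad\omega_{k,i}=m^2E_k(O_\pi)\ \text{ (right)}.$$
Every code has inner product at least 1 with $\bar\omega_i$. A code accepted by $k$ has inner product zero with $\omega_{k,i}$, unless $k$ is a left client and $p\in I_\pi$. In that case the inner product is $m$, and Lemma 5(a) makes the inner product with $\bar\omega_i$ at least $1+m$. So (4) holds again.

*Step 6: choosing the tables.* Give each paired client its designated extension of $\xi_\pi$. Let $\zeta_1=0$, and let $\zeta_2$ name the chosen cells and the indices $j_i$. For the other paired clients, let $\zeta_k$ encode $(I_\pi,O_\pi)$ in case II, and let $\zeta_k=0$ in case I.

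Since $e$ is unspoiled, a union bound gives a string $\alpha$ such that every paired client has a consistent table with $T_k(e)=\alpha\oplus\zeta_k$. With these tables, the claim $(e,\alpha,\alpha\oplus\zeta_2)$ is verified, and the protocol produces the adversary's transcript.

It remains to check the sizes. In case I, $r=O(KZ^2)$ suffices, so $s_0\le s/2$. Moreover, $\|\bar\omega_i\|_0\le1$ and $\|\omega_{k,i}\|_0\le g+1+2\log N$.

In case II, $g/n\le t/Z^2$, so $\Gamma\le1+t/Z$. Then $r=O(KZ^2+\Gamma\log N)$ suffices, and $s_0\le t/2$. Moreover, $\|\bar\omega_i\|_0\le1+8g\nu(1+\log g)$ and $\|\omega_{k,i}\|_0\le\Gamma+1+2\log N$.

In both cases, for large $C_0$, Lemma 4 gives $\|w^*\|_0\le s$ and $\|\theta_k^*\|_0\le t$. Also $d_1\le9m^2g^2$, so $c+2r+cKd_1\le(mt)^4\le d$. The instance therefore satisfies Assumptions 1 and 2. Since $\hat e\ne e$, the protocol's output is wrong. ∎

### Proof of Theorem 3

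Let $\mathsf R$ denote public-coin two-party communication complexity with error $1/3$. We use two published results.

- The function $\mathrm{Tribes}_K(x,y)=\bigwedge_{j\le K}\bigvee_{l\le K}(x_{jl}\wedge y_{jl})$ has $\mathsf R(\mathrm{Tribes}_K)=\Omega(K^2)$ [21].
- Suppose that two players hold $c\ge\log\mathsf R(H)$ instances of a Boolean function $H$, with value vector $e$, and tables $T_1,T_2$ indexed by $\{0,1\}^c$. Consider a predicate of the instances and of $T_1(e)\oplus T_2(e)$ that, for every choice of instances, is nonconstant in its last argument. Computing it takes $\Omega(\mathsf R(H)/c^2)$ bits [17, Theorem 6].

Take $c$ as above and $K=\lfloor\min\{s,t\}/Z^2\rfloor$. Each block has $K$ cells, whose codes are unit vectors. Clients 1 and 2 accept arbitrary sets of cells, which form $c$ instances of $\mathrm{Tribes}_K$. The other clients have fixed inputs and accept every cell.

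The string $\alpha\oplus\beta$ now also names a flag bit and sets of cells $S_1,\dots,S_c$. Call it *correct for $e$* if three conditions hold:

- the flag is 1;
- both clients accept the named cells in all blocks with $e_i=1$;
- in each block $(i,j_i)$ with $e_i=0$, client 1 accepts only cells in $S_i$, and client 2 only cells outside $S_i$.

A correct string exists exactly when $e$ is the vector of Tribes values, and an incorrect string always exists. By the two cited results, deciding whether $T_1(e)\oplus T_2(e)$ is correct for this $e$ takes $\Omega(K^2/c^2)$ bits.

For $e_i=0$, put $\omega_{1,i}=m\mathbf 1_{S_i^c}$ and $\omega_{2,i}=m\mathbf 1_{S_i}$, and let the other vectors be zero. Then $\bar\omega_i=\mathbf 1$. So on a positive input, the claim $(e,T_1(e),T_2(e))$ is verified. Since $r=O(cK\log K)$, Lemma 4 gives an instance satisfying Assumptions 1 and 2.

Given a protocol with total cost $C$, the two players simulate it for at most $C$ bits and read a claim from its output. With two more bits they check that the claim agrees with their tables and that its string is correct. They accept every positive input with probability at least $2/3$, and no negative input. Hence $C+2=\Omega(K^2/c^2)=\Omega(\min\{s,t\}^2/Z^6)$. ∎
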